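\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\wand}{\mathrel{-\mkern-6mu*}}
\newcommand{\df}{\overset{\triangle}{=}}
\newcommand{\nil}{\mathbf{nil}}
\newcommand{\emp}{\mathbf{emp}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\f}[1]{\mathtt{#1}}
\newcommand{\reach}{\mathtt{reach}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\ptr}{\mathtt{ptr}}
\newcommand{\items}{\mathtt{items}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\PS}{\mathrm{PSeqSL}}
\newcommand{\AEXP}{\mathrm{AEXP}(\mathrm{poly})}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Out}{\mathit{Out}}
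\newcommand{\In}{\mathit{In}}

\begin{document}

\title{Bounded reachability in sequence-heap separation logic\\ and the limit of its decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequence-heap separation logic stores a sequence in each heap cell. Cao et al.\ proved that its propositional fragment is decidable. In the full logic they also defined predicates for paths with a fixed number of steps. We determine how many steps the propositional fragment can admit when these predicates are added as atoms. With at most two steps, satisfiability is complete for alternating exponential time with polynomially many alternations, with or without separating implication. With at most three steps it is undecidable, even for formulae with two program variables and no separating implication, sequence variables or equations. If separating implication is allowed, one program variable suffices for undecidability. If it is not, the one-variable fragment is decidable for every bound on the number of steps.
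\end{abstract}

\section{Introduction}

Separation logic \cite{reynolds} describes a heap by cutting it into disjoint parts. In its classical form, a cell has a fixed number of fields. Sequence-heap separation logic (SeqSL), introduced by Cao, Zhang, Jin, Cao and Wang \cite{cao}, lets a cell hold a sequence of any length. A single cell can then be the adjacency list of a node or the index block of a file. Their main positive result \cite[Theorem 4.1]{cao} is the decidability of the propositional fragment PSeqSL, which has separating conjunction $*$, separating implication $\wand$ and word equations. Their undecidability result \cite[Theorem 5.1]{cao} uses quantifier alternation.

PSeqSL can inspect a cell only if a variable names it. To follow pointers through other cells, Cao et al.\ define the following predicates in the full logic. The reserved symbol $\#$ ends the list of pointers in a cell.
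\begin{equation}\label{eq:reach}
\begin{aligned}
x\leadsto y &\;\df\; \exists\alpha_1\exists\alpha_2\exists\alpha_3.\; x\hookrightarrow \alpha_1\circ y\circ\alpha_2\circ\#\circ\alpha_3,\\
\reach^0(x,y) &\;\df\; x=y,\\
\reach^{n+1}(x,y) &\;\df\; \exists z.\; x\leadsto z * \reach^n(z,y).
\end{aligned}
\end{equation}
For fixed $n$, the predicate $\reach^n$ needs no recursion and is witnessed by $n$ cells. A modest way to strengthen the decidability theorem is therefore to admit $\reach^1,\dots,\reach^d$ as atoms. We call $d$ the \emph{depth}, and show that it can be 2 and no larger.

\textbf{Depth three is undecidable without separating implication.} Put
\begin{equation}\label{eq:free}
\f{free}(x)\;\df\;\reach^1(x,x)\land\lnot\reach^3(x,\nil).
\end{equation}
Suppose that $x$ and $y$ point to themselves and to all nodes of a graph, and that every node points to $\nil$. Then $\f{free}(x)*\f{free}(y)$ says that the graph is bipartite. We prove that it is undecidable whether a formula of depth three entails this fixed formula. The antecedent needs no variables besides $x$ and $y$, and no quantifiers, equations or separating implication.

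\textbf{Depth two is decidable}, with all the connectives and word equations of PSeqSL. It is complete for $\AEXP$, the class of problems solvable in alternating exponential time with polynomially many alternations. Depths zero and one are PSPACE-complete.

\textbf{The number of variables is also optimal.} Without separating implication, formulae with one program variable are decidable at every depth. With it, one program variable gives undecidability at depth three. Throughout, the constants $\nil$ and $\#$ may be targets of paths and are not counted as variables. Table~\ref{tab:results} collects the results.

Section II recalls the logic and the known results that we use. Section III defines the fragments. Section IV proves the decidability and complexity results, and Section V the undecidability results. Section VI concludes.

\textbf{Related work.} Classical propositional separation logic is PSPACE-complete \cite{cyo}. The closest work to ours is that of Demri, Lozes and Mansutti \cite{dlm} on heaps with one field. They show that the logic with $*$ and $\wand$ becomes undecidable when paths of lengths two and three are added. With length two alone it stays in PSPACE \cite{dglm}. Undecidability at depth three with unrestricted $\wand$ is thus to be expected.

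Our other bounds differ from the one-field case. There, the logic without $\wand$ is in PSPACE even with unbounded reachability \cite{dlm}. Even the first-order logic is decidable if each $\wand$ adds boundedly many cells \cite{bdl}. Our first undecidability result has no $\wand$, and our second has one occurrence, which adds one cell. Other undecidability results for entailment without $\wand$ use recursive predicates \cite{aghko}, or constraints defined by graph homomorphisms \cite{kr}.

Our lower bound at depth two follows the treatment of propositional team logic by Hannula et al.\ \cite{hkvv,hklv}. Bednarczyk et al.\ \cite{bdfm} used team logic for a similar purpose in modal logics with composition. The counting argument for unnamed cells and the PSPACE lower bound are from \cite{cyo}. We use the definitions of \cite{cao} but none of its theorems.

\begin{table}[h]
\centering\normalsize
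\caption{Satisfiability for PSeqSL with bounded reachability}
\label{tab:results}
\begin{tabular}{cccc}
\toprule
Depth & Program variables & Without $\wand$ & With $\wand$\\
\midrule
$0$ or $1$ & any number & PSPACE-complete & PSPACE-complete\\
$2$ & any number & $\AEXP$-complete & $\AEXP$-complete\\
\midrule
$\geq 3$ & one & decidable & undecidable\\
$\geq 3$ & two or more & undecidable ($\Sigma^0_1$-complete) & undecidable\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Propositional sequence-heap separation logic}

\begin{definition}[PSeqSL \cite{cao}]
Let $x$ range over program variables and $\alpha$ over sequence variables. Individual terms, sequence terms and formulae are given by
\begin{align*}
t_x &::= \nil\mid\#\mid x, \qquad\qquad t_\alpha ::= \varepsilon\mid t_x\mid\alpha\mid t_\alpha\circ t_\alpha,\\
\varphi &::= t_x=t_x\mid t_\alpha==t_\alpha\mid\false\mid\varphi\Rightarrow\varphi\mid\emp\mid x\mapsto t_\alpha\mid\varphi*\varphi\mid\varphi\wand\varphi.
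\end{align*}
We take $\Loc=\mathbb N$ and $D=\Loc\cup\{\nil,\#\}$. A model is a pair $(s,h)$. The stack $s$ maps program variables to $D$ and sequence variables to $D^*$. It extends to terms, with $\circ$ read as concatenation. The heap $h$ is a finite partial map from $\Loc$ to $D^*$, and the elements of $\dom(h)$ are its \emph{cells}.

Equations compare values and ignore the heap. The formula $\emp$ says that $h$ is empty, and $x\mapsto t$ says that $\dom(h)=\{s(x)\}$ and $h(s(x))=s(t)$. The formula $\varphi_1*\varphi_2$ holds if $h=h_1\uplus h_2$ for some $h_i$ satisfying $\varphi_i$. The formula $\varphi_1\wand\varphi_2$ holds if $h\uplus h_1$ satisfies $\varphi_2$ whenever $h_1$ is disjoint from $h$ and satisfies $\varphi_1$.
\end{definition}

We use all Boolean connectives, and write $x\hookrightarrow t$ for $x\mapsto t*\true$.

\subsection{Word equations}

Let $\items(w)$ be the set of letters of a word $w$. A set $Y$ of nonempty words is a \emph{code} if every word of $Y^*$ has a unique factorization over $Y$.

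\begin{fact}[\cite{plandowski,dgh}]\label{fact:we}
Given a finite alphabet, a finite system of word equations, and finite automata constraining the values of the variables, one can decide in polynomial space whether there is a solution.
\end{fact}

\begin{fact}[Defect theorem, {\cite[Section 1.2]{lothaire}}]\label{fact:defect}
For every finite set $X$ of nonempty words there is a code $Y$ with $X\subseteq Y^*$ and $|Y|\leq|X|$.
\end{fact}

\subsection{Boolean functions and finite sets}

The class $\AEXP$ lies between NEXPTIME and EXPSPACE. Hardness for it and for PSPACE refers to polynomial-time many-one reductions.

A \emph{second-order Boolean sentence} has the form $Q_1f_1\cdots Q_mf_m.\,\psi$. The $Q_i$ are quantifiers, and the $f_i$ are distinct symbols ranging over Boolean functions of given arities $\mathrm{ar}(f_i)\geq0$. The matrix $\psi$ is a Boolean combination of atoms $f(p_1,\dots,p_{\mathrm{ar}(f)})$, where the $p_j$ are symbols of arity zero.

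\begin{fact}[\cite{lueck}; {\cite[Proposition 2.3 and Lemma 3.10]{hklv}}]\label{fact:so}
Truth of second-order Boolean sentences is $\AEXP$-complete.
\end{fact}

A \emph{set formula} is a first-order formula whose variables range over finite subsets of $D$. Its atoms are equations between terms built from variables, $\varnothing$ and singletons $\{a\}$ with $a\in D$, using $\cup$, $\cap$ and $\setminus$. We also allow Boolean variables, which can be represented by the emptiness of sets. The following bound is standard (compare \cite{kozen}), and the Appendix gives a proof.

\begin{lemma}\label{lem:sets}
Truth of set sentences is in $\AEXP$.
\end{lemma}

\section{Bounded reachability}

\subsection{Definition of the fragments}

\begin{definition}
The fragment $\PS_d(*,\wand)$ extends PSeqSL with the atoms $\reach^n(x,t_x)$ for $1\leq n\leq d$, interpreted by \eqref{eq:reach}. Its formulae without $\wand$ form $\PS_d(*)$. A superscript $k$, as in $\PS_d^k(*)$, restricts a fragment to formulae with at most $k$ program variables.
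\end{definition}

Let $\ptr(w)$ be the set of letters that occur in $w$ before its last $\#$, and let $\ptr(w)=\varnothing$ if $w$ has no $\#$. A cell $\ell$ \emph{points to} $a\in D$ if $a\in\ptr(h(\ell))$. In particular, it points to $\#$ if it contains at least two copies of $\#$, as in the tier markers $\#^n$ of \cite{cao}.

Every finite $P\subseteq D$ equals $\ptr(w)$ for infinitely many $w$: list $P$ and append $\#\circ\nil^i$ for any $i$. We may therefore describe a cell by saying what it points to.

Unfolding \eqref{eq:reach} shows that, for $n\geq1$, the atom $\reach^n(x,t)$ holds if and only if there are \emph{distinct} cells $\ell_1,\dots,\ell_n$ such that $\ell_1=s(x)$, each $\ell_i$ with $i<n$ points to $\ell_{i+1}$, and $\ell_n$ points to $s(t)$.

\subsection{Expressiveness of the fragments}

We write $\Diamond\varphi\df\varphi*\true$ for ``some subheap satisfies $\varphi$'', and $\Box\varphi\df\lnot\Diamond\lnot\varphi$. A separating conjunction of $i$ copies of $\lnot\emp$ says that there are at least $i$ cells. This gives a formula $\size_i$ saying that there are exactly $i$ cells.

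At depth one, unnamed cells can only be counted. Fix a stack $s$, a finite set $N\subseteq D$ and a finite set $\mathcal T$ of sequence terms. Write $h\sim_k h'$ if the following conditions hold.
\begin{itemize}
\item The heaps have the same cells in $N$.
\item For each such cell $a$, we have $\ptr(h(a))\cap N=\ptr(h'(a))\cap N$, and $h(a)$ and $h'(a)$ are values of the same terms of $\mathcal T$.
\item The numbers of cells outside $N$ are equal, or are both at least $k$.
\end{itemize}
The next lemma adapts an argument of \cite{cyo}. Its proof is in the Appendix.

\begin{lemma}\label{lem:count}
Let $\varphi\in\PS_1(*,\wand)$ have at most $k$ occurrences of atoms. Suppose that $N$ contains the values of its individual terms and $\mathcal T$ contains its sequence terms. If $h\sim_k h'$, then $(s,h)$ and $(s,h')$ agree on $\varphi$.
\end{lemma}

\section{Decidable fragments}

This section proves two theorems.

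\begin{theorem}[Depth at most two]\label{thm:two}
Satisfiability is $\AEXP$-complete for $\PS_2(*,\wand)$, for $\PS_2(*)$ and for $\PS_2^1(*,\wand)$. For $d\leq1$, it is PSPACE-complete for $\PS_d(*,\wand)$ and for $\PS_d(*)$.
\end{theorem}

\begin{theorem}[One source]\label{thm:one}
Satisfiability is decidable for formulae of $\bigcup_d\PS_d(*)$ in which all atoms $\reach^n$ with $n\geq2$ have the same first argument. In particular, it is decidable for $\PS_d^1(*)$ for every $d$.
\end{theorem}

The proof of Theorem~\ref{thm:two} has three steps:
\begin{enumerate}
\item replace heaps by tuples of finite sets;
\item describe the sets of letters that solutions of word equations can have, which gives the upper bounds;
\item simulate quantification over Boolean functions by splitting the heap, which gives the lower bounds.
\end{enumerate}

\subsection{From heaps to sets}

Let $\varphi\in\PS_2(*,\wand)$ have $k$ program variables. Permutations of $\Loc$ preserve truth. So we may assume that these variables take values in $\{\nil,\#,1,\dots,k\}$, guess the values, and treat the variables as constants. Let $N$ consist of these values together with $\nil$ and $\#$. Let $\mathcal T$ be the set of sequence terms of $\varphi$. A stack $s$ \emph{induces} the equivalence relation $s(t)=s(t')$ on $\mathcal T$.

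\begin{lemma}\label{lem:heap}
Given $\varphi$ and an equivalence relation $\approx$ on $\mathcal T$, one can construct in polynomial time a set formula $\Psi_\approx$ with free variables $(P_t)_{t\in\mathcal T}$ and the following property. For every stack $s$ that induces $\approx$, there is a heap $h$ with $(s,h)\vDash\varphi$ if and only if $\Psi_\approx$ holds for $P_t=\ptr(s(t))$.
\end{lemma}

\begin{proof}
The \emph{summary} of a heap $h$ consists of the following sets and bits, for $a\in N$ and $t\in\mathcal T$:
\begin{itemize}
\item $\Dom=\dom(h)$;
\item $\Out_a=\ptr(h(a))$, or $\varnothing$ if $a\notin\Dom$;
\item $\In_a$, the set of cells outside $N$ that point to $a$;
\item $e_{a,t}$, which is true if $a\in\Dom$ and $h(a)=s(t)$.
\end{itemize}
Call a tuple $c$ of this shape \emph{admissible}, written $\f{adm}(c)$, if it satisfies these conditions:
\begin{itemize}
\item $\nil,\#\notin\Dom$, and $\In_a\subseteq\Dom\setminus N$;
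\item if $a\notin\Dom$, then $\Out_a=\varnothing$ and all $e_{a,t}$ are false;
\item if $e_{a,t}$ is true, then $\Out_a=P_t$, and $e_{a,t'}$ is true exactly for $t'\approx t$.
\end{itemize}
Every summary is admissible. Conversely, every admissible tuple is a summary. At $a\in\Dom\cap N$, store $s(t)$ if some $e_{a,t}$ is true. Otherwise store a word with pointer set $\Out_a$ that is not the value of a term of $\mathcal T$. At $\ell\in\Dom\setminus N$, store a word with pointer set $\{a\in N:\ell\in\In_a\}$.

Write $c=c_1\uplus c_2$ if the domains in $c_1$ and $c_2$ are disjoint and $c$ is their componentwise union, with disjunction on bits. The summary of a disjoint union of heaps is the union of their summaries. Moreover, if the summary of $h$ is $c_1\uplus c_2$ with both $c_i$ admissible, then $c_i$ is the summary of the restriction of $h$ to the domain in $c_i$.

We translate each subformula $\psi$ to a set formula $[\psi](c)$. Equations become truth values, and Boolean connectives are kept. The other cases are
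\begin{align*}
[\emp](c) &\df \Dom=\varnothing,\\
[a\mapsto t](c) &\df \Dom=\{a\}\land e_{a,t},\\
[\reach^1(a,b)](c) &\df b\in\Out_a,\\
[\reach^2(a,b)](c) &\df \Out_a\cap\In_b\neq\varnothing\;\lor\bigvee_{a'\in N\setminus\{a\}}(a'\in\Out_a\land b\in\Out_{a'}),\\
[\psi_1*\psi_2](c) &\df \exists c_1c_2.\;\f{adm}(c_1)\land\f{adm}(c_2)\land c=c_1\uplus c_2\land[\psi_1](c_1)\land[\psi_2](c_2),\\
[\psi_1\wand\psi_2](c) &\df \forall c_1c_2.\;\bigl(\f{adm}(c_1)\land c_2=c\uplus c_1\land[\psi_1](c_1)\bigr)\Rightarrow[\psi_2](c_2).
\end{align*}
By induction and the observations above, $(s,h)\vDash\psi$ if and only if $[\psi]$ holds of the summary of $h$. Each subformula is translated once, so the translation has polynomial size. Take $\Psi_\approx\df\exists c.\,\f{adm}(c)\land[\varphi](c)$.
\end{proof}

\subsection{From sequences to sets}

The formula $\Psi_\approx$ may require exponentially many different letters in the sequences. The next lemma lets us solve the word equations over a small alphabet and insert these letters afterwards.

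Let $E$ be a system of word equations with $m$ variables and with constants in a finite set $C\subseteq D$. Let $Z$ be a set of $m$ new letters. A \emph{pattern} of $E$ is a map $p$ from its variables to subsets of $C\cup Z$ such that $p(\alpha)=\items(s_0(\alpha))$ for some solution $s_0$ over $C\cup Z$ and all $\alpha$. For set variables $(X_z)_{z\in Z}$, put
\[
A^p_\alpha\;\df\;(p(\alpha)\cap C)\;\cup\bigcup_{z\in p(\alpha)\cap Z}X_z .
\]

\begin{lemma}\label{lem:pattern}
The tuples $(\items(s(\alpha)))_\alpha$, for solutions $s$ of $E$ over $D$, are exactly the tuples $(A^p_\alpha)_\alpha$, for patterns $p$ and finite sets $X_z\subseteq D$. Whether a given map is a pattern can be decided in polynomial space.
\end{lemma}

\begin{proof}
Let $s_0$ witness a pattern $p$. Replacing each $z$ by a word with letter set $X_z$ preserves the equations and gives the letter sets $A^p_\alpha$.

Conversely, let $s$ be a solution over $D$. Apply Fact~\ref{fact:defect} to the set consisting of $C$ and the nonempty words $s(\alpha)$, and let $Y$ be the resulting code. A single letter in $Y^*$ belongs to $Y$. Hence $C\subseteq Y$ and $|Y\setminus C|\leq m$. Name the words of $Y\setminus C$ by distinct letters of $Z$, and let $s_0(\alpha)$ be the factorization of $s(\alpha)$ over $Y$. Since factorizations are unique, $s_0$ solves $E$. Take for $X_z$ the letter set of the word named $z$, or $\varnothing$ if $z$ is unused.

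For the last assertion, constrain each $\alpha$ to $p(\alpha)^*$. For each $a\in p(\alpha)$, add an equation $\alpha==\beta\circ a\circ\beta'$ with new variables. Then apply Fact~\ref{fact:we}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:two}]
Let $C$ consist of $N$ and $2|\mathcal T|^2$ further locations. A \emph{description} is an equivalence relation $\approx$ on $\mathcal T$ together with a system $E$ chosen as follows. All auxiliary variables are new.
\begin{itemize}
\item For $t\approx t'$, include $t==t'$.
\item For $t\not\approx t'$, include a witness of inequality, as in \cite{kmp}. This is $t==t'\circ a\circ\beta$, or $t'==t\circ a\circ\beta$, or the pair $t==\beta\circ a\circ\beta'$ and $t'==\beta\circ b\circ\beta''$. Here $a,b\in C$ and $a\neq b$.
\item For each $t$, include either $t==\pi_t\circ\#\circ\rho_t$, or the pair $t==\rho_t$ and $\pi_t==\varepsilon$.
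\end{itemize}
Call a solution of $E$ \emph{proper} if no $\rho_t$ contains $\#$. A proper solution $s$ induces $\approx$ and satisfies $\ptr(s(t))=\items(s(\pi_t))$. Conversely, given any stack, a permutation of $\Loc$ that fixes the locations in $N$ moves the letters witnessing its inequalities into $C$. The resulting stack extends to a proper solution of some description.

By Lemmas~\ref{lem:heap} and~\ref{lem:pattern}, $\varphi$ is therefore satisfiable with the guessed values if and only if, for some description and some pattern $p$ of its system, the set sentence
\begin{equation}\label{eq:final}
\exists (X_z)_{z\in Z}.\;\bigwedge_{t\in\mathcal T}\#\notin A^p_{\rho_t}\;\land\;\Psi_\approx\bigl[P_t:=A^p_{\pi_t}\bigr]
\end{equation}
is true. The description, the pattern and \eqref{eq:final} have polynomial size. We guess the first two, check the pattern in deterministic exponential time, and apply Lemma~\ref{lem:sets}. This is an $\AEXP$ procedure.

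Now let $\varphi$ have depth at most one and $K$ occurrences of atoms. By Lemma~\ref{lem:count}, only the $\sim_K$-class of a heap matters. A class is given by $\Dom\cap N$, the sets $\Out_a\cap N$, the bits $e_{a,t}$, and a number of unnamed cells between $0$ and $K$. The classes that exist are given by the admissibility conditions restricted to $N$, so they depend only on $\approx$ and the sets $P_t\cap N$. It thus suffices to guess the sets $X_z\cap N$, which also determine properness.

We then evaluate $\varphi$ recursively on classes. At $*$ we enumerate the splits of a representative with at most $K$ unnamed cells. At $\wand$ we enumerate the classes of disjoint extensions. This takes polynomial space, and Savitch's theorem removes the guesses.
\end{proof}

\subsection{Lower bounds}

We pass through an auxiliary logic. Fix a finite set of \emph{colours}. A \emph{row} is a nonempty set of colours, and a \emph{table} is a finite multiset of rows. \emph{Table formulae} have an atom $\langle c\rangle$ for each colour $c$, meaning that some row contains $c$. They are closed under Boolean connectives and under $*$, which splits the multiset. We define $\Diamond$ and $\Box$ as before.

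\begin{lemma}\label{lem:table}
Satisfiability of table formulae is $\AEXP$-hard.
\end{lemma}

\begin{proof}
Let $\Theta$ be a second-order Boolean sentence. The colours are the triples $(f,j,e)$, where $f$ is a symbol of $\Theta$, $0\leq j\leq\mathrm{ar}(f)$ and $e\in\{0,1\}$. The \emph{$f$-row} of a bit vector $(v_0,\dots,v_{\mathrm{ar}(f)})$ consists of the colours $(f,j,v_j)$. It stands for $f(v_1,\dots,v_{\mathrm{ar}(f)})=v_0$. Define
\begin{align*}
\f{some}&\df\bigvee_c\langle c\rangle, &
\f{one}&\df\f{some}\land\lnot(\f{some}*\f{some}),\\
\f{only}_f&\df\bigwedge_{g\neq f}\bigwedge_{j,e}\lnot\langle g,j,e\rangle, &
\f{const}_{f,j}&\df\lnot\langle f,j,0\rangle\lor\lnot\langle f,j,1\rangle,\\
\f{fun}_f&\df\Box\Bigl(\bigl(\textstyle\bigwedge_{j\geq1}\f{const}_{f,j}\bigr)\Rightarrow\f{const}_{f,0}\Bigr), &
\f{full}_f&\df\lnot(\f{const}_{f,0}*\dots*\f{const}_{f,\mathrm{ar}(f)}),
\end{align*}
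\[
\f{rows}\df\Box\Bigl(\f{one}\Rightarrow\bigvee_f\bigl(\f{only}_f\land\bigwedge_j(\langle f,j,0\rangle\Leftrightarrow\lnot\langle f,j,1\rangle)\bigr)\Bigr).
\]
The formula $\f{rows}$ says that every row is an $f$-row for some $f$. Assume that it holds. Then $\f{fun}_f$ says that the $f$-rows define a partial function.

The formula $\f{full}_f$, which is taken from \cite{hkvv}, says that every possible $f$-row occurs. Indeed, suppose that the vector $u$ is missing. Put each $f$-row in a part $j$ such that it differs from $u$ at coordinate $j$, and put the other rows anywhere. Then part $j$ satisfies $\f{const}_{f,j}$. Conversely, given such a split, choose a bit $u_j$ that does not occur at coordinate $j$ of an $f$-row in part $j$. The row of $u$ lies in no part, so it is missing.

Translate $\Theta$ by keeping Boolean connectives, writing $\forall$ as $\lnot\exists\lnot$, and putting
\begin{align*}
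\f{tr}(\exists f.\chi)&\df(\f{only}_f\land\f{fun}_f)*(\f{fun}_f\land\f{tr}(\chi)),\\
\f{tr}(f(p_1,\dots,p_n))&\df\Diamond\Bigl(\langle f,0,1\rangle\land\bigwedge_{j=1}^n\bigvee_{e\in\{0,1\}}\bigl(\langle p_j,0,e\rangle\land\lnot\langle f,j,1-e\rangle\bigr)\Bigr).
\end{align*}
A table \emph{represents} an interpretation of the symbols quantified so far if the $f$-rows form the graph of $f$ for each interpreted $f$, and all $g$-rows occur for every other $g$. We claim that on such a table $\f{tr}(\chi)$ has the truth value of $\chi$.

Consider $\exists f$. The left part contains only $f$-rows. The two parts define partial functions and together contain all $f$-rows. So for each argument tuple, the right part contains exactly one of the two values. It therefore represents an extension of the interpretation to $f$. Every extension is obtained in this way.

Consider an atom. The big conjunction forces all $f$-rows in the chosen subtable to have the current values of $p_1,\dots,p_n$ as arguments. The conjunct $\langle f,0,1\rangle$ requires such a row with value 1. Conversely, if that row exists, it forms a suitable subtable together with the rows of the $p_j$. This proves the claim.

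Hence $\Theta$ is true if and only if $\f{rows}\land\bigwedge_f\f{full}_f\land\f{tr}(\Theta)$ is satisfiable. This formula is computable in polynomial time, and Fact~\ref{fact:so} applies.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:two}]
Let $\chi$ be a table formula.

\emph{The fragment $\PS_2(*)$.} A cell goes to only one side of a split, so we give each occurrence of an atom its own source cell. Take variables $x_1,\dots,x_r$ for the occurrences of atoms $\langle c\rangle$ in $\chi$, a variable $y_c$ for each colour, and one sequence variable $\alpha$.

For an occurrence $\chi'$ of a subformula, let $R(\chi')$ be the conjunction of $x_i\hookrightarrow\alpha$ over the occurrences $i$ inside $\chi'$. Obtain $\widehat\chi$ by replacing occurrence $i$, say $\langle c\rangle$, with $\reach^2(x_i,y_c)$, and replacing $\chi_1*\chi_2$ with $(R(\chi_1)\land\widehat\chi_1)*(R(\chi_2)\land\widehat\chi_2)$. Consider
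\begin{equation}\label{eq:readers}
(x_1\mapsto\alpha*\dots*x_r\mapsto\alpha*\true)\land\bigwedge_{i,c}\lnot\reach^1(x_i,y_c)\land\widehat\chi .
\end{equation}
Take a model of the conjuncts preceding $\widehat\chi$. Call a cell a \emph{row cell} if it lies in $\ptr(s(\alpha))$ and points to some $s(y_c)$. Its row is the set of these colours $c$. The sources $s(x_i)$ are distinct and are not row cells.

By induction, a subheap that contains the sources of $\chi'$ satisfies $\widehat{\chi'}$ if and only if its table satisfies $\chi'$. In the case of $*$, the two subformulae have disjoint sets of sources. So every split of the rows extends to a split of the subheap that gives each side its sources. Every table arises from such a model, by choosing distinct locations for sources, colours and rows. Thus \eqref{eq:readers} is satisfiable if and only if $\chi$ is.

\emph{The fragment $\PS_2^1(*,\wand)$.} Take a sequence variable $\alpha_c$ for each colour. Replace $\langle c\rangle$ by $(x\mapsto\alpha_c)\wand\reach^2(x,\nil)$. Add the conjunct $\lnot((x\mapsto\varepsilon)\wand\false)$, which says that $s(x)$ is an unallocated location. Give colour $c$ to the cells in $\ptr(s(\alpha_c))$ that point to $\nil$. On every subheap, the replacement of $\langle c\rangle$ says that some cell has colour $c$. Cells without colours have no effect, and every table arises. So satisfiability is again preserved.

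\emph{Depth zero.} We use the encoding of quantified Boolean formulae from \cite{cyo}. Replace $p_i$ by $x_i\hookrightarrow\varepsilon$, replace $\exists p_i.\psi$ by $(\emp\lor x_i\mapsto\varepsilon)*\psi$, and conjoin $x_1\mapsto\varepsilon*\dots*x_n\mapsto\varepsilon$. The quantifier for $p_i$ chooses whether the cell $x_i$ is kept. Hence the result is satisfiable if and only if the given sentence is true.
\end{proof}

\subsection{Paths from a single source}

We prove Theorem~\ref{thm:one} by bounding the number of cells in a model. The following lemma shows that this is enough.

\begin{lemma}\label{lem:bounded}
Given $\varphi\in\bigcup_d\PS_d(*)$ and a number $b$, one can decide whether $\varphi$ has a model with exactly $b$ cells.
\end{lemma}

\begin{proof}
Take new variables $z_1,\dots,z_b$ and $\beta_1,\dots,\beta_b$. Conjoin $z_1\mapsto\beta_1*\dots*z_b\mapsto\beta_b$, or $\emp$ if $b=0$. On every subheap of such a heap, $\reach^n(x,t)$ with $n\geq2$ is equivalent to
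\[
\bigvee_{1\leq i_2,\dots,i_n\leq b}\reach^1(x,z_{i_2})*\reach^1(z_{i_2},z_{i_3})*\dots*\reach^1(z_{i_n},t).
\]
Make these replacements and apply Theorem~\ref{thm:two}.
\end{proof}

Let $F$ be a property of the subsets of a finite set $U$. A \emph{core} of $X\subseteq U$ is a set $C\subseteq X$ such that $F(Y)=F(X)$ whenever $C\subseteq Y\subseteq X$. Call $F$ \emph{$c$-stable} if every $X$ has a core with at most $c$ elements. Define
\[
(\f{Sub}\,F)(X)\iff\exists Y\subseteq X.\;F(Y),\qquad
(\f{Del}\,F)(X)\iff\exists v\in X.\;F(X\setminus\{v\}).
\]

\begin{lemma}\label{lem:stable}
A Boolean combination of $c_i$-stable properties is $(\sum_ic_i)$-stable. If $F$ is $c$-stable, then $\f{Sub}\,F$ is $c$-stable and $\f{Del}\,F$ is $(c^2+c+1)$-stable.
\end{lemma}

\begin{proof}
For a Boolean combination, take the union of the cores. If $\f{Sub}\,F$ fails on $X$, the empty set is a core. If it holds with witness $Y$, take a core of $Y$ for $F$.

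For $\f{Del}\,F$, let $C_0$ be a core of $X$ for $F$. For each $v\in C_0$, let $C'_v$ be a core of $X\setminus\{v\}$. Choose all of them with at most $c$ elements. Let $C$ be their union, together with one element of $X\setminus C_0$ if there is one. Suppose that $C\subseteq Y\subseteq X$. For $v\in C_0$ we have $F(Y\setminus\{v\})=F(X\setminus\{v\})$. For $v\in Y\setminus C_0$ we have $F(Y\setminus\{v\})=F(X)$. Therefore
\[
(\f{Del}\,F)(Y)\iff\bigvee_{v\in C_0}F(X\setminus\{v\})\;\lor\;(X\neq C_0\land F(X)),
\]
and the right side does not depend on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $x$ be the common first argument in $\varphi$. Fix $(s,h)$, let $N$ be the set of values of the individual terms of $\varphi$, and let $U=\dom(h)\setminus N$. For a subformula $\psi$ and a set $P\subseteq\dom(h)\cap N$, let $F_{\psi,P}(X)$ say that the restriction of $h$ to $P\cup X$ satisfies $\psi$. We show by induction that $F_{\psi,P}$ is $c_\psi$-stable, where $c_\psi$ is computable from $\varphi$ and $\psi$ alone.

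Equations and $\false$ are $0$-stable. The atoms $\emp$ and $z\mapsto t$ depend on $X$ only through its emptiness, so they are $1$-stable. An atom $\reach^n$ is $n$-stable: take the cells of a witnessing path that lie in $X$, or the empty set if there is no such path. Boolean connectives are covered by Lemma~\ref{lem:stable}.

For $\psi=\psi_1*\psi_2$, the property $F_{\psi,P}(X)$ is the disjunction, over the at most $2^{|N|}$ splits $P=P_1\uplus P_2$, of
\begin{equation}\label{eq:split}
\exists Y\subseteq X.\;F_{\psi_1,P_1}(Y)\land F_{\psi_2,P_2}(X\setminus Y).
\end{equation}
One of the two parts, say $P_2$, does not contain $s(x)$. All atoms $\reach^n$ with $n\geq2$ are then false on every subheap with domain inside $P_2\cup U$. Since $\psi_2$ has no $\wand$, we may replace these atoms by $\false$ in evaluating it.

Let $k$ be the number of occurrences of atoms in $\psi_2$. By Lemma~\ref{lem:count}, the second conjunct of \eqref{eq:split} depends only on $\min(|X\setminus Y|,k)$. So \eqref{eq:split} is a disjunction of some of the properties
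\[
\f{Del}^jF_{\psi_1,P_1}\quad(0\leq j<k),\qquad\f{Del}^k\,\f{Sub}\,F_{\psi_1,P_1}.
\]
Lemma~\ref{lem:stable} gives a computable bound for each. Adding these bounds, and those with the roles of $\psi_1$ and $\psi_2$ exchanged, over all splits gives $c_\psi$.

If $(s,h)\vDash\varphi$, keep the cells in $N$ and a core of $U$. The result is a model with at most $|N|+c_\varphi$ cells. Lemma~\ref{lem:bounded} completes the proof.
\end{proof}

\section{Undecidable fragments}

The last proof works because one side of every split can only count unnamed cells. We now show that a second source, or a separating implication that restores the first, gives undecidability at depth three. Recall $\f{free}$ from \eqref{eq:free}.

\begin{theorem}[Depth three]\label{thm:und}
Let $\theta$ range over formulae built from the atoms
\[
\emp,\quad\reach^1(x,x),\quad\reach^2(x,x),\quad\reach^2(x,\#),\quad\reach^3(x,x),\quad\reach^3(x,\nil)
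\]
by Boolean connectives and $*$. For each of the entailments
\begin{align}
\theta*(\size_1\land\reach^1(y,y))&\;\vDash\;\f{free}(x)*\f{free}(y),\label{eq:ent1}\\
\theta&\;\vDash\;\f{free}(x)*(\size_1\wand\lnot\reach^3(x,\nil)),\label{eq:ent2}
\end{align}
the set of $\theta$ for which it fails is $\Sigma^0_1$-hard. Hence satisfiability is undecidable for $\PS_3^2(*)$ and for $\PS_3^1(*,\wand)$.
\end{theorem}

A reduction needs arbitrarily long chains of cells. In \cite{cao} they come from a $\forall\exists$ formula that gives every node a successor. Here they come from the failure of the entailment, which produces an odd cycle. The antecedent then has only to impose local conditions on that cycle. We proceed in three steps:
\begin{enumerate}
\item encode a two-counter machine by local conditions on a graph with an odd cycle;
\item express these conditions with one variable;
\item express bipartiteness by the two consequents.
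\end{enumerate}

\begin{definition}[Two-counter machine]
A machine $M$ has counters $C_1,C_2$ and instructions $1,\dots,n$. Instruction $n$ halts. Every other instruction has the form ``increment $C_j$ and go to $q$'' or ``if $C_j=0$, go to $q$; otherwise decrement $C_j$ and go to $q'$''. A configuration $(q,i_1,i_2)$ consists of an instruction and two counter values. The machine is \emph{bounded} if its run from $(1,0,0)$ contains finitely many different configurations.
\end{definition}

Boundedness is $\Sigma^0_1$-hard. To see this, start from the halting problem for these machines \cite{minsky}, and add a third counter that is incremented at every step. Then simulate the three counters by two, using Minsky's encoding $2^a3^b5^c$. The resulting machine halts if the original one does, and is unbounded otherwise.

\subsection{From machines to odd cycles}

Fix $M$. The set $\Gamma$ of \emph{types} consists of a type $o$ and all triples $(j,c,p)$, with \emph{track} $j\in\{1,2\}$, \emph{class} $c\in\{0,1,2,3\}$ and \emph{position} $1\leq p\leq2n$. The following are the \emph{arcs} between types:
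\begin{gather*}
(j,c,p)\to(j,c,p+1)\quad\text{for }p<2n,\\
(j,c,2n)\to(j,c',1)\quad\text{for }(c,c')\in\{(0,1),(1,2),(2,1),(2,3)\},\\
o\to(1,0,1),\qquad(1,3,2n)\to(2,0,1),\qquad(2,3,2n)\to o.
\end{gather*}
There are no loops and no pairs of opposite arcs. The type $o$ and the types with odd position are \emph{marked}. The arc leaving $o$ has two marked ends, and every other arc has exactly one.

A \emph{typed graph} is a finite simple undirected graph with a type for each vertex. A \emph{link} is an edge whose end types are joined by an arc, and we direct it as that arc. A \emph{block} of class $c$ on track $j$ is a directed path of links with types $(j,c,1),\dots,(j,c,2n)$. For a block $B$, let $B[q]$ be its vertex at position $2q$. A \emph{window} is a pair $(B^0,B^1)$ of blocks on one track with a link from the end of $B^0$ to the start of $B^1$. Its $4n$ vertices have distinct types.

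Successive blocks on track $j$ will stand for the values $0,1,2,\dots$ of $C_j$. Class 0 marks zero and class 3 marks overflow. A configuration will be an edge between the two tracks.

\begin{definition}
A typed graph is \emph{legal} if it satisfies the following conditions.
\begin{enumerate}
\item[(L1)] Every vertex has at most one outgoing link and at most one incoming link.
\item[(L2)] Every vertex of type $(1,0,2)$ is adjacent to every vertex of type $(2,0,2)$.
\item[(L3)] No edge joins types $(1,c,2q)$ and $(2,c',2q)$ with $c=3$ or $c'=3$.
\item[(L4)] Let $(B_j^0,B_j^1)$ be a window on track $j$ and let $e_j\in\{0,1\}$, for $j=1,2$. Let $q<n$. Execute instruction $q$, taking $C_j$ to be zero exactly when $B_j^{e_j}$ has class 0. Let $q'$ be the next instruction, and let $e'_j$ be $e_j$ plus the change in $C_j$. If $e'_1,e'_2\in\{0,1\}$ and $B_1^{e_1}[q]$ is adjacent to $B_2^{e_2}[q]$, then $B_1^{e'_1}[q']$ is adjacent to $B_2^{e'_2}[q']$.
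\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:graph}
If some legal graph has an odd cycle of links, ignoring their directions, then $M$ is bounded. Conversely, if $M$ is bounded, there is a legal graph whose links form an odd cycle and are exactly the edges with a marked end.
\end{lemma}

\begin{proof}
Take an odd cycle of links in a legal graph. By (L1), the two cycle edges at a vertex are neither both incoming nor both outgoing. So the cycle is directed. Being odd, it cannot alternate between marked and unmarked vertices. It therefore contains a vertex of type $o$.

Follow the cycle from this vertex until the type $o$ next occurs. The arcs force it to pass through blocks
\[
B_{1,0},\dots,B_{1,L_1},\;B_{2,0},\dots,B_{2,L_2},
\]
where $B_{j,i}$ lies on track $j$, has class 0 exactly when $i=0$, and has class 3 exactly when $i=L_j$.

We claim that every configuration $(q,i_1,i_2)$ of the run has $i_1<L_1$ and $i_2<L_2$, and that $B_{1,i_1}[q]$ is adjacent to $B_{2,i_2}[q]$. For $(1,0,0)$ this follows from (L2). Assume it for $(q,i_1,i_2)$, and let $(q',i'_1,i'_2)$ be the next configuration. Then $0\leq i'_j\leq L_j$ and $|i'_j-i_j|\leq1$. So $B_{j,i_j}$ and $B_{j,i'_j}$ lie in a common window. Condition (L4) gives the required edge, and (L3) then gives $i'_j<L_j$. Hence $M$ is bounded.

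Conversely, choose an odd $L\geq3$ larger than all counter values of the run. Form a cycle from a vertex of type $o$ and blocks $B_{1,0},\dots,B_{1,L},B_{2,0},\dots,B_{2,L}$, with classes $0,1,2,\dots,1,2,3$ on each track. Its length is $1+4n(L+1)$, which is odd. For each configuration $(q,i_1,i_2)$ of the run, add an edge between $B_{1,i_1}[q]$ and $B_{2,i_2}[q]$.

The added edges have no marked end, so they are not links. Thus (L1) holds, and the windows are the pairs of consecutive blocks on a track. Condition (L2) holds because the run starts at $(1,0,0)$, and (L3) holds by the choice of $L$. Condition (L4) holds because the successor of a configuration of the run is again in the run.
\end{proof}

\subsection{From graphs to heaps}

The number of types grows with $M$, but only the targets $x$, $\nil$ and $\#$ are available. We therefore store the type of a vertex in unary, by its adjacencies to a fixed set of auxiliary cells. Identify $\Gamma$ with $\{0,\dots,m\}$, and put
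\[
\f{root}\df\reach^1(x,x),\qquad\f{edge}\df\reach^3(x,x),\qquad\f{red}\df\reach^3(x,\nil),
\]
\[
\f{clean}\df\f{root}\land\Box\bigl((\f{root}\land\size_2)\Rightarrow\reach^2(x,x)\bigr).
\]
A heap satisfies $\f{clean}$ if and only if the \emph{root} $r=s(x)$ is a cell, $r$ points to every cell, and every cell points to $r$. In such a heap we use the following terms.
\begin{itemize}
\item A cell other than $r$ is a \emph{ruler} if it points to $\#$, and a \emph{vertex} otherwise.
\item Two distinct cells other than $r$ are \emph{adjacent} if one points to the other.
\item They form a \emph{red pair} if one points to the other and the latter points to $\nil$.
\end{itemize}
On a subheap containing $r$, the atoms $\reach^2(x,\#)$, $\f{edge}$ and $\f{red}$ assert the presence of a ruler, an adjacent pair and a red pair, respectively. Define
\begin{align*}
\f{vert}_i&\df\Diamond(\f{root}\land\size_{i+1}\land\lnot\reach^2(x,\#)),\\
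\f{sh}_{i,j}&\df\f{vert}_i\land\lnot\f{vert}_{i+1}\land\size_{1+i+j},\\
\f{graph}&\df\f{clean}\land\Diamond\f{sh}_{0,m}\land\lnot\Diamond\f{sh}_{0,m+1}\land\lnot\Diamond(\f{sh}_{0,2}\land\f{edge}).
\end{align*}
On a subheap of a clean heap, $\f{vert}_i$ says that the root and at least $i$ vertices are present. So $\f{sh}_{i,j}$ says that the subheap consists of the root, $i$ vertices and $j$ rulers. The formula $\f{graph}$ says that the heap is clean and has exactly $m$ rulers, no two of them adjacent.

A heap $h$ that satisfies $\f{graph}$ defines a typed graph $G(h)$ on its vertices, with adjacency as above. The type of a vertex is the number of rulers that are \emph{not} adjacent to it.

\begin{lemma}\label{lem:formula}
From $M$ one can compute a formula $\theta_M$, of the form required in Theorem~\ref{thm:und}, that holds in $(s,h)$ if and only if $\f{graph}$ holds, $G(h)$ is legal, and every red pair is a link of $G(h)$.
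\end{lemma}

\begin{proof}
Assume that $h$ satisfies $\f{graph}$. For $i\geq0$ and types $t\neq u$, define
\begin{align*}
\f{far}_i&\df\Diamond(\f{sh}_{1,i}\land\lnot\f{edge}),\\
\f{has}_t&\df\Diamond(\f{sh}_{1,m}\land\f{far}_t\land\lnot\f{far}_{t+1}),\\
\f{adj}_{t,u}&\df\Diamond\bigl(\f{sh}_{2,m}\land\f{has}_t\land\f{has}_u\land\Diamond(\f{sh}_{2,0}\land\f{edge})\bigr),\\
\f{non}_{t,u}&\df\Diamond\bigl(\f{sh}_{2,m}\land\f{has}_t\land\f{has}_u\land\lnot\Diamond(\f{sh}_{2,0}\land\f{edge})\bigr).
\end{align*}
Consider a subheap consisting of the root, all rulers and one vertex $v$. Rulers are not adjacent to one another, so $\f{far}_i$ says there that at least $i$ rulers are not adjacent to $v$. Consequently, on any subheap containing the root and all rulers, $\f{has}_t$ says that some vertex has type $t$. On such a subheap, $\f{adj}_{t,u}$ says that two vertices of types $t$ and $u$ are adjacent, and $\f{non}_{t,u}$ that two such vertices are not adjacent.

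\emph{Condition (L1).} For $S\subseteq\Gamma$ and $t\notin S$, put
\[
\f{fork}_{t,S}\df\Diamond\Bigl(\f{sh}_{3,m}\land\f{has}_t\land\Diamond\bigl(\f{sh}_{2,m}\land\bigwedge_{u\notin S}\lnot\f{has}_u\bigr)\land\bigwedge_{u\in S}\lnot\f{non}_{t,u}\Bigr).
\]
This selects three vertices. Two have types in $S$, and the third has type $t$ and is adjacent to both. Let $\Phi_1$ be the conjunction of $\lnot\f{fork}_{t,S}$ over all types $t$, with $S=\{u:t\to u\}$ and with $S=\{u:u\to t\}$. Then $\Phi_1$ expresses (L1).

\emph{Conditions (L2)--(L4).} A violation of one of these conditions is witnessed by an induced subgraph whose vertices have distinct types. Let $\mathcal H$ be the set of graphs that violate one of them and whose vertex set is a subset of $\Gamma$, each vertex being its own type. This set is finite and computable. For $H\in\mathcal H$ with vertex set $S$, put
\[
\f{copy}_H\df\Diamond\Bigl(\f{sh}_{|S|,m}\land\bigwedge_{t\in S}\f{has}_t\land\bigwedge_{\{t,u\}\in E(H)}\f{adj}_{t,u}\land\bigwedge_{\{t,u\}\notin E(H)}\f{non}_{t,u}\Bigr),
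\]
where $t$ and $u$ range over distinct elements of $S$. The selected subheap has exactly one vertex of each type in $S$. So $\f{copy}_H$ says that $G(h)$ contains an induced copy of $H$ with the same types. Hence $\Phi_2\df\bigwedge_{H\in\mathcal H}\lnot\f{copy}_H$ expresses (L2)--(L4).

\emph{Red pairs.} Put
\[
\Phi_3\df\Box\bigl((\size_3\land\f{red})\Rightarrow\f{sh}_{2,0}\bigr)\land\Box\Bigl((\f{sh}_{2,m}\land\f{red})\Rightarrow\bigvee_{t\to u}(\f{has}_t\land\f{has}_u)\Bigr).
\]
The first conjunct says that every red pair consists of two vertices. Given this, the second says that their types are joined by an arc.

Take $\theta_M\df\f{graph}\land\Phi_1\land\Phi_2\land\Phi_3$.
\end{proof}

The \emph{red graph} of a clean heap has the cells other than the root as nodes and the red pairs as edges.

\begin{lemma}\label{lem:red}
The machine $M$ is bounded if and only if $\theta_M$ has a model whose red graph is not bipartite.
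\end{lemma}

\begin{proof}
In a model of $\theta_M$, an odd cycle of red pairs is an odd cycle of links in a legal graph. So $M$ is bounded by Lemma~\ref{lem:graph}.

Conversely, let $M$ be bounded, and let $G$ be the graph given by Lemma~\ref{lem:graph}. Allocate a root, $m$ rulers and the vertices of $G$. The root points to all cells. Each ruler points only to the root and to $\#$. A vertex of type $t$ points to the root, to its neighbours in $G$, and to $m-t$ rulers. It also points to $\nil$ if its type is marked.

This heap $h$ satisfies $\f{graph}$, and $G(h)=G$. Its red pairs are the edges of $G$ with a marked end. These are the links, and they form an odd cycle. By Lemma~\ref{lem:formula}, $h$ satisfies $\theta_M$.
\end{proof}

\subsection{The two entailments}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
We show that, for $\theta=\theta_M$, each entailment holds if and only if all models of $\theta_M$ have bipartite red graphs. By Lemma~\ref{lem:red}, it then fails if and only if $M$ is bounded.

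\emph{Entailment \eqref{eq:ent1}.} A model of the antecedent consists of a heap $h_0$ satisfying $\theta_M$, with root $r$, and a further cell $s(y)$ that points to itself. Suppose that the red graph of $h_0$ has a bipartition $X,Y$. Split the heap into $\{r\}\cup X$ and $\{s(y)\}\cup Y$. A witness of $\reach^3(x,\nil)$ in the first part would give a red pair inside $X$. A witness of $\reach^3(y,\nil)$ in the second would give one inside $Y$. So the consequent holds.

Suppose instead that the red graph of some model $h_0$ of $\theta_M$ is not bipartite. Add a new cell $s(y)$ that points to itself and to all cells of $h_0$ other than $r$. The antecedent holds. A split witnessing the consequent must put $r$ in the first part and $s(y)$ in the second. One of the parts contains a red pair. This makes the atom $\reach^3$ of that part true, a contradiction.

\emph{Entailment \eqref{eq:ent2}.} Let $h$ satisfy $\theta_M$. A subheap satisfies $\f{free}(x)$ if and only if it contains $r$ and no red pair. Now consider a subheap $h'$ without $r$. Suppose that $h'$ contains a red pair, in which $\ell$ points to $\ell'$ and $\ell'$ points to $\nil$. Then adding the cell $r$ with contents $\ell\circ\#$ makes $\reach^3(x,\nil)$ true. Conversely, if adding one cell makes this atom true, that cell is $r$, and the other two cells of the path form a red pair in $h'$.

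So $h'$ satisfies $\size_1\wand\lnot\reach^3(x,\nil)$ if and only if it contains no red pair. The consequent therefore holds in $h$ exactly when the red graph is bipartite.

Finally, an entailment $\varphi\vDash\psi$ fails if and only if $\varphi\land\lnot\psi$ is satisfiable.
\end{proof}

\begin{corollary}[The boundary]
Let $d\geq0$ and $k\geq1$. Satisfiability for $\PS_d^k(*,\wand)$ is decidable if and only if $d\leq2$. Satisfiability for $\PS_d^k(*)$ is decidable if $d\leq2$ or $k=1$, and is $\Sigma^0_1$-complete otherwise. In each undecidable case, the valid formulae are not recursively enumerable.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:two}, \ref{thm:one} and~\ref{thm:und}. Without $\wand$, satisfiability is recursively enumerable by Lemma~\ref{lem:bounded}. The fragments are closed under negation, so validity is $\Pi^0_1$-hard in each undecidable case.
\end{proof}

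\section{Conclusion}

The decidability theorem of Cao et al.\ extends to their reachability predicates of one and two steps, and the second step raises the complexity from PSPACE-complete to $\AEXP$-complete. It does not extend to three steps. This remains so with two program variables and without separating implication, sequence variables or equations. That small fragment already has no sound and complete effective proof system.

We leave the following questions open.
\begin{itemize}
\item What is the complexity of the single-source fragment of Theorem~\ref{thm:one}?
\item Does that fragment remain decidable with the unbounded predicate $\reach$ of \cite{cao}? Our proof uses the bound on the length of a witnessing path.
\item What is the complexity of $\PS_2^k(*)$ for fixed $k$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{reynolds} J. C. Reynolds, ``Separation logic: A logic for shared mutable data structures,'' in \emph{LICS}, 2002.
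\bibitem{cao} T. Cao, B. Zhang, Z. Jin, Y. Cao, and H. Wang, ``A separation logic for sequences in pointer programs and its decidability,'' arXiv:2301.06237, 2023.
\bibitem{cyo} C. Calcagno, H. Yang, and P. W. O'Hearn, ``Computability and complexity results for a spatial assertion language for data structures,'' in \emph{FSTTCS}, 2001.
\bibitem{dlm} S. Demri, \'E. Lozes, and A. Mansutti, ``The effects of adding reachability predicates in propositional separation logic,'' in \emph{FoSSaCS}, 2018. Extended version: arXiv:1810.05410.
\bibitem{dglm} S. Demri, D. Galmiche, D. Larchey-Wendling, and D. M\'ery, ``Separation logic with one quantified variable,'' \emph{Theory of Computing Systems}, vol. 61, 2017.
\bibitem{bdl} R. Brochenin, S. Demri, and \'E. Lozes, ``On the almighty wand,'' \emph{Information and Computation}, vol. 211, 2012.
\bibitem{aghko} T. Antonopoulos, N. Gorogiannis, C. Haase, M. Kanovich, and J. Ouaknine, ``Foundations for decision problems in separation logic with general inductive predicates,'' in \emph{FoSSaCS}, 2014.
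\bibitem{kr} V. Kuncak and M. Rinard, ``Typestate checking and regular graph constraints,'' arXiv:cs/0408014, 2004.
\bibitem{hkvv} M. Hannula, J. Kontinen, J. Virtema, and H. Vollmer, ``Complexity of propositional logics in team semantic,'' \emph{ACM Transactions on Computational Logic}, vol. 19, 2018.
\bibitem{hklv} M. Hannula, J. Kontinen, M. L\"uck, and J. Virtema, ``On quantified propositional logics and the exponential time hierarchy,'' in \emph{GandALF}, EPTCS 226, 2016, pp. 198--212.
\bibitem{bdfm} B. Bednarczyk, S. Demri, R. Fervari, and A. Mansutti, ``Modal logics with composition on finite forests: Expressivity and complexity,'' in \emph{LICS}, 2020.
\bibitem{plandowski} W. Plandowski, ``Satisfiability of word equations with constants is in PSPACE,'' \emph{Journal of the ACM}, vol. 51, 2004.
\bibitem{dgh} V. Diekert, C. Guti\'errez, and C. Hagenah, ``The existential theory of equations with rational constraints in free groups is PSPACE-complete,'' \emph{Information and Computation}, vol. 202, 2005.
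\bibitem{lothaire} M. Lothaire, \emph{Combinatorics on Words}. Addison-Wesley, 1983.
\bibitem{lueck} M. L\"uck, ``Complete problems of propositional logic for the exponential hierarchy,'' arXiv:1602.03050, 2016.
\bibitem{kozen} D. Kozen, ``Complexity of Boolean algebras,'' \emph{Theoretical Computer Science}, vol. 10, 1980.
\bibitem{kmp} J. Karhum\"aki, F. Mignosi, and W. Plandowski, ``The expressibility of languages and relations by word equations,'' \emph{Journal of the ACM}, vol. 47, 2000.
\bibitem{minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Put the sentence in prenex form, with $q$ quantifiers. Consider tuples of finite sets that begin with the singletons occurring in the sentence. Such a tuple cuts $D$ into Venn regions, of which only the outer one is infinite. Call two tuples \emph{$r$-similar} if corresponding regions have equal size or both have size at least $2^r$. Tuples that are $0$-similar have the same empty regions, so they satisfy the same atoms.

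Let two tuples be $r$-similar with $r\geq1$, and extend the first by a finite set $X$. We extend the second one region at a time.
\begin{itemize}
\item In finite regions of equal size, copy the sizes of the two pieces cut by $X$.
\item In the other finite regions, copy the size of a piece that has fewer than $2^{r-1}$ elements. If there is no such piece, make both pieces at least that large.
\item From the outer region, take as many elements as $X$ does, up to $2^{r-1}$.
\end{itemize}
The extended tuples are $(r-1)$-similar. By induction, $r$-similar tuples satisfy the same prenex formulae with $r$ quantifiers.

Apply this construction with the two tuples equal. It shows that each quantifier may be restricted to sets with at most $2^q$ elements in the outer region. By symmetry, these can be the first unused locations. An alternating machine can thus write down the $q$ sets in turn and evaluate the matrix, in exponential time and with at most $q$ alternations.
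\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use induction on $\varphi$, counting $\false$ as an atom. Since $k\geq1$, one heap has a cell outside $N$ if and only if the other does. The atomic cases then follow from the definition of $\sim_k$, and the Boolean case is immediate. In the remaining cases, let $\varphi_i$ have $k_i$ occurrences of atoms, so that $k_1+k_2\leq k$. By symmetry, it suffices to transfer truth from $h$ to $h'$.

Let $h=h_1\uplus h_2$ witness $\varphi_1*\varphi_2$. Split the cells of $h'$ in $N$ in the same way. If $h$ and $h'$ have equally many cells outside $N$, copy the sizes of the two parts. Otherwise both have at least $k_1+k_2$ such cells. If some $h_i$ has fewer than $k_i$ of them, give $h'_i$ the same number and give the rest to the other part. If not, give $k_1$ to $h'_1$ and the rest to $h'_2$. In all cases $h_i\sim_{k_i}h'_i$, so $h'$ satisfies $\varphi_1*\varphi_2$.

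Let $h$ satisfy $\varphi_1\wand\varphi_2$, and let $g'$ be disjoint from $h'$ and satisfy $\varphi_1$. Move the cells of $g'$ outside $N$ to unused locations outside $N$, obtaining a heap $g$ disjoint from $h$. Then $g\sim_{k_1}g'$, so $g$ satisfies $\varphi_1$ and $h\uplus g$ satisfies $\varphi_2$. Since $h\uplus g\sim_{k_2}h'\uplus g'$, the heap $h'\uplus g'$ also satisfies $\varphi_2$.
\end{proof}

\end{document}
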